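# Exact EFkX Allocations for $k$ Polynomial in the Number of Agents

Claude

*Autonomous unpublished manuscript*

## Abstract

We study exact envy-freeness up to any $k$ goods (EFkX) for $n$ agents with additive valuations. We prove that a full EFkX allocation always exists for $k=(10n)^{27}$, regardless of the number of goods and their values. In fact, there is a full allocation and a set of at most $(10n)^{27}$ goods such that all envy disappears after the removal of any *three* goods outside that set. The proof starts from an EFX allocation with charity. Either one bundle can absorb the unallocated goods, or we can free enough low-valued goods to use them as a currency. In the latter case, we construct a fractional envy-free allocation in which agents either have a margin towards each other or nearly agree on the goods they hold, and we round it. Existence for a constant $k$ remains open.

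## 1 Introduction

Discrete fair division asks how to allocate indivisible goods among agents who value them differently. Some envy is unavoidable, and the question is how little can be guaranteed. The most prominent target is *envy-freeness up to any good (EFX)* [Caragiannis et al., 2019], under which envy towards a bundle disappears whichever good is removed from it.

For additive valuations, EFX allocations exist for two, three and four agents [Plaut and Roughgarden, 2020; Chaudhury et al., 2024; Bu et al., 2026], and the general case is open. For submodular valuations they need not exist [Akrami et al., 2026]. Three relaxations are relevant to us.

- *Approximate EFX* allows a multiplicative error. The factor $1/\sqrt2$ is achievable [Prakash HV, 2026].
- *EFX with charity* leaves some goods unallocated. Fewer than $n$ suffice [Chaudhury et al., 2021].
- *EFkX* allocates every good and allows no error, but requires envy to disappear only after the removal of any $k$ goods.

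Akrami et al. [2022] introduced EFkX and proved that EF2X allocations exist for restricted additive valuations. Ashuri et al. [2025] proved the same for four agents. For any number of additive agents, Filos-Ratsikas, Kalantzis and Wang [2026] obtained a $\frac{k+1}{k+2}$-approximation for every $k\ge2$. Amanatidis et al. [2026] improved the factor to $(\sqrt{4k^2+1}-1)/(2k)$.

These factors approach $1$ but never reach it. We ask how large $k$ must be for the error to vanish.

### 1.1 Our Contribution

Our main result is that a polynomial in the number of agents is enough.

**Informal Theorem 1.** *For $n$ agents with additive valuations and any number of goods, a full, exact EFkX allocation exists for every $k\ge(10n)^{27}$.*

We know of no earlier bound that is polynomial in $n$ and independent of the goods and their values. It follows from a stronger statement.

**Informal Theorem 2.** *For $n$ agents with additive valuations, there are a full allocation and a set $L$ of at most $(10n)^{27}-3$ goods such that envy towards a bundle disappears after the removal of any three of its goods outside $L$.*

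We have not optimized the exponent, and the theorem is informative only when there are many more goods than agents. Our allocation need not be EF1, and we do not obtain a polynomial-time algorithm (see Remark 3.8).

### 1.2 An overview of our techniques

A large $k$ does not by itself provide slack. If a bundle contains $k$ goods that are worthless to an agent, she must not envy it at all. Our construction has three parts.

First, we glue the agents' most valuable goods into one good, set the next most valuable ones aside, and compute an EFX allocation with charity. If the glued good forms a bundle by itself, its holder takes everything that remains. Otherwise, the other agents buy goods that were set aside, paying with fractions of their own bundles. What they pay is worth far more to them than any single remaining good, so it can serve as a currency. The currency is thus created only after we know that it is needed.

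Second, we use the currency to build a fractional allocation that is exactly envy-free. Selling a good at a price between two agents' values gives each a strict preference for her own share. A system of reserve prices ensures that any two agents either obtain such a margin or nearly agree on each low-valued good they hold. The exceptions all go to one bundle. The costs of handling different pairs of agents add up rather than multiply, which keeps $k$ polynomial.

Third, we round the allocation. The margins protect the comparisons between different groups of agents. Within a group, we reallocate the least valuable goods by Envy Cycle Elimination [Lipton et al., 2004], with a decreasing surcharge that keeps the exceptional bundle unenvied.

### 1.3 Further Related Work

Berger et al. [2022] reduced the charity to $n-2$ goods, and Sivashankar [2026] studies sublinear charity for approximate EFX.

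Several of our ingredients adapt earlier ideas. Plaut and Roughgarden [2020] ran Envy Cycle Elimination in decreasing order of value for identical rankings. Bei et al. [2021] used divisible goods to compensate for envy over indivisible ones. The use of different valuations to obtain strict preferences is familiar from cake cutting [Barbanel, 1996]. One step of Lemma 3.4 follows the auction of Demange et al. [1986].

## 2 Preliminaries

There is a set $N$ of $n\ge2$ agents and a set $M$ of $m$ goods. Agent $i$ has values $v_i(g)\ge0$, and $v_i(B)=\sum_{g\in B}v_i(g)$. A *partial allocation* $\mathbf X=(X_1,\dots,X_n)$ consists of disjoint bundles. Its *pool* is the set of unallocated goods, and it is *full* if the pool is empty. We write $x^+=\max\{x,0\}$.

**Definition 2.1.** Let $L\subseteq M$. A partial allocation is *EFkX outside $L$* if
$$v_i(X_i)\ge v_i(X_j\setminus B)$$
for all $i,j\in N$ and all $B\subseteq X_j\setminus L$ with $|B|=k$. It is *EFkX* if this holds with $L=\emptyset$. EFX is the case $k=1$.

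An allocation that is EF3X outside $L$ is EFkX for all $k\ge|L|+3$.

We assume that all values are positive. For the general case, add $\varepsilon$ to every value. There are finitely many pairs $(\mathbf X,L)$, so one works for arbitrarily small $\varepsilon$, and its inequalities hold in the limit. We may also multiply each $v_i$ by a positive constant.

A *fractional bundle* is a vector $x\in[0,1]^M$, with value $v_i(x)=\sum_g x(g)v_i(g)$. We identify sets with their indicator vectors. Suppose $M$ is partitioned into *large* goods $L$ and *small* goods $S$. A *mixed allocation* consists of $n$ fractional bundles that are integral on $L$ and use at most one unit of each good. It is full if it uses every good entirely. Its pool $q\in[0,1]^S$ records the unallocated amounts of the small goods.

Throughout, $\nu=10n$ and
$$\lambda=\nu^{-3},\quad \kappa=\nu^{-4},\quad \eta=\nu^{-5},\quad \sigma=\nu^{-14},\quad \tau=\nu^{-17},\quad \delta=\nu^{-22},\quad K=\nu^{24}.$$

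### 2.1 Useful Results

**Theorem 2.2** [Chaudhury et al., 2021]. *There is a partial EFX allocation whose pool $P$ satisfies $|P|<n$ and $v_i(X_i)\ge v_i(P)$ for all $i$.*

**Theorem 2.3** [Eisenberg and Gale, 1959]. *Every nonzero fractional bundle $x$ can be written as $\mu_1+\dots+\mu_n$, with $\mu_i\ge 0$ and $U_i:=v_i(\mu_i)>0$, so that $v_i(g)/U_i\le v_j(g)/U_j$ whenever $\mu_j(g)>0$. In particular, $U_i\ge v_i(x)/n$.*

**Theorem 2.4** [Aragones, 1995; Halpern and Shah, 2019]. *Suppose that no permutation of the bundles $Y_1,\dots,Y_n$ increases $\sum_i v_i(Y_i)$. Give each arc $(i,j)$ the weight $v_i(Y_j)-v_i(Y_i)$. Let $b_i\ge0$ be the maximum weight of a simple path starting at $i$, including the empty path. Then $v_i(Y_i)+b_i\ge v_i(Y_j)+b_j$ for all $i,j$.*

## 3 Exact EFkX allocations

### 3.1 Warm-up: a bundle with few goods

**Proposition 3.1.** *If the allocation of Theorem 2.2 has a bundle with at most $k-n+1$ goods, then a full EFkX allocation exists.*

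*Proof.* Add the pool to that bundle. It now has at most $k$ goods, so every agent satisfies EFkX towards it. The other bundles are unchanged, and no agent loses value. ∎

The difficulty is therefore the case in which all bundles have many goods.

### 3.2 EFkX allocations for polynomial $k$

**Theorem 3.2.** *Every instance with $n\ge2$ additive agents has a full allocation that is EF3X outside a set of at most $(10n)^{27}-3$ goods. This allocation is EFkX for every $k\ge(10n)^{27}$.*

The proof consists of three parts:

1. We either finish as in the warm-up or obtain a *funded* allocation (Section 3.2.1).
2. We turn a funded allocation into a *separated* allocation (Section 3.2.2).
3. We round the separated allocation (Section 3.2.3).

#### 3.2.1 Obtaining a funded allocation

**Definition 3.3.** A mixed allocation $\mathbf Y$ with pool $q$ is *funded* if it has the following properties.

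> **(F.1)** $v_i(g)\le\delta$ for every agent $i$ and small good $g$.
>
> **(F.2)** $v_i(Y_j)\le v_i(Y_i)+1/\nu$ for all $i,j$.
>
> **(F.3)** Either all large goods are allocated, or the set $H$ of unallocated large goods is reserved for one *exceptional* agent $d$. In the latter case, $v_d(H)=1$ and $v_i(H)\le1/\nu$ for $i\ne d$.
>
> **(F.4)** Each non-exceptional agent $j$ has a *purse* $\mu_j\in[0,1]^S$, where $\sum_j\mu_j\le q/2$ and $v_j(\mu_j)=1$. Whenever $\mu_j(g)>0$, we have $v_j(g)=\max_i v_i(g)$.

**Lemma 3.4.** *At least one of the following holds.*

*(i) There is a full allocation that is EFX outside a set of at most $2n^3K+n$ goods.*

*(ii) After rescaling the valuations, there is a funded allocation with $|L|\le2n^3K$.*

*Proof.* If $m\le2n^3K$, then (i) holds with the set $M$. Otherwise, let $T$ be the union, over all agents, of their $n^2K$ most valuable goods. Let $\Delta$ be the union of their $n^2K$ most valuable goods in $M\setminus T$, and let $R=M\setminus(T\cup\Delta)$. Then $|T|,|\Delta|\le n^3K$, and we have two observations.

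- **(O.1)** Any set of at most $n^2K$ goods is worth at most $v_i(T)$ to agent $i$.
- **(O.2)** While fewer than $n^2K$ goods have been taken from $\Delta$, each agent values her favorite remaining good of $\Delta$ at least as much as any good in $R$.

**Step 1: Gluing.** Apply Theorem 2.2 to the goods of $R$ together with $T$, treated as one good. Let $\mathbf X$ be the allocation and $P$ its pool.

If some bundle consists of $T$ alone, add $\Delta\cup P$ to it. The resulting full allocation is EFX outside $T\cup\Delta\cup P$, so (i) holds.

Otherwise, $T$ is in the pool or shares a bundle with another good. Let $d$ be its holder, or any agent if $T\in P$. Each $i\ne d$ has $X_i\subseteq R$, and Theorem 2.2 gives
$$u_i:=v_i(X_i)\ge v_i(T),\qquad v_i(X_j)\le u_i+\max_{g\in R}v_i(g)\qquad(i,j\ne d).\tag{1}$$

**Step 2: A draft with payments.** The agents other than $d$ now take goods from $\Delta$. Write $r_i=v_i/u_i$. Initially, they are all *active*. Round $t$ proceeds as follows.

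- Choose an active agent $i$ and an available good $g$ maximizing $r_i(g)$, and call this maximum $\beta_t$. Agent $i$ *leads* the round: she takes $g$ and pays $\beta_t$.
- Each agent who retired in an earlier round then has one turn. If her favorite available good has relative value at least $\beta_t$, she takes it and pays $\beta_t$.

An agent retires after leading $K$ rounds, so there are $(n-1)K$ rounds. Let $G_i$ be the goods that $i$ takes and $\varphi_i$ her total payment. By (O.1) and (1),
$$\varphi_i\le r_i(G_i)\le1.$$
Let $e_i$ be her value, under $v_i$, for the good she takes in the last round that she leads. The values of her picks do not increase over time, so
$$\varphi_iu_i\ge Ke_i.\tag{2}$$

After the draft, let $H$ consist of the $1/\delta$ remaining goods of $\Delta$ that $d$ values most, and put $e_d=\delta v_d(H)$. Define
$$L=T\cup H\cup\bigcup_{i\ne d}G_i,\qquad S=M\setminus L.$$
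At most $(n-1)^2K+1/\delta<n^2K$ goods have been taken from $\Delta$. By (O.2),
$$v_i(g)\le e_i\qquad(i\in N,\ g\in S).\tag{3}$$

We claim that, for distinct $i,j\ne d$,
$$r_i(G_j)-\varphi_j\le r_i(G_i)-\varphi_i+e_i/u_i.\tag{4}$$
Let $t_0$ be the last round that $i$ leads. Every good taken in a round $t\le t_0$ has $r_i$-value at most $\beta_t$. These rounds contribute at most zero to the left side, and zero to $r_i(G_i)-\varphi_i$.

For $t\ge t_0$, let $\alpha_t$ be the $r_i$-value of her favorite available good at her turn in round $t$. This sequence is non-increasing, and $\alpha_{t_0}=e_i/u_i$. A round $t>t_0$ contributes $(\alpha_t-\beta_t)^+$ to $r_i(G_i)-\varphi_i$. Any good that $j$ takes in that round was available at $i$'s turn in round $t-1$. The contribution to the left side is therefore at most
$$(\alpha_{t-1}-\beta_t)^+\le(\alpha_t-\beta_t)^++\alpha_{t-1}-\alpha_t.$$
Summing over $t$ proves (4).

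For $j\ne d$, set $Y_j=G_j+(1-\varphi_j)X_j$. By (1), (3) and (4), for $i,j\neq d$,
$$v_i(Y_j)\le u_i\bigl(1+r_i(G_j)-\varphi_j\bigr)+e_i\le v_i(Y_i)+2e_i.$$
Moreover, $v_i(Y_i)\ge u_i\ge v_i(T)$.

**Step 3: Giving every agent a bundle.** There are now $n$ bundles, namely $T$ and the $Y_j$. Agent $d$ is unmatched, and nobody holds $T$. Repeat the following.

If $T$ is a favorite bundle of the unmatched agent, she takes it and we stop. Otherwise, she takes a favorite bundle, and its previous holder becomes unmatched. Since that bundle is better for her than $T$, (O.1) shows that it contains a positive share of a small good. Move its entire share of one such good to the pool.

This process ends because the supports of the bundles shrink. Throughout, each matched agent $i$ values her bundle within $2e_i$ of her favorite. Indeed, this holds initially, a newly matched agent loses at most $e_i$, and no bundle ever grows. Call the final allocation $\mathbf Y$ and its pool $q$.

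**Step 4: Purses.** Since $q\ge\sum_{i\ne d}\varphi_iX_i$, inequality (2) gives $v_i(q)\ge Ke_i$ for $i\ne d$. Apply Theorem 2.3 to $q/2$. We obtain bundles $\mu_i$ with $U_i\ge Ke_i/(2n)$ for $i\ne d$.

Divide $v_i$ and $e_i$ by $U_i$ for $i\ne d$. Divide $v_d$ and $e_d$ by $\max\{U_d,v_d(H)\}$. In the new units, every $e_i$ is at most $\delta$, and
$$v_i(H)\le\frac{2n}{K\delta}=\frac1{5\nu}\qquad(i\ne d).$$
If $v_d(H)$ exceeded $U_d$ before rescaling, make $d$ exceptional. Otherwise, add $H$ to her bundle. In both cases, envy is at most $2\delta+1/(5\nu)\le1/\nu$, and (F.1)–(F.4) hold. ∎

#### 3.2.2 Separating the agents

For a mixed allocation $\mathbf Z$, let $s_{ij}=v_i(Z_i)-v_i(Z_j)$ be the *margin* of $i$ towards $j$.

**Definition 3.5.** Let $\mathbf Z$ be a full mixed allocation satisfying (F.1). Suppose that the small goods of each $Z_j$ consist of a *regular part* $z_j$ and, for at most one agent, an additional part called the *dust*. We call $\mathbf Z$ *separated* if the agents can be partitioned into groups with the following properties.

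> **(S.1)** All margins are nonnegative, and $s_{ij}\ge\sigma$ when $i$ and $j$ are in different groups.
>
> For every group $A$ with $|A|\ge2$, every $j\in A$ and every $g$ with $z_j(g)>0$:
>
> **(S.2)** $v_j(z_j)\ge1/4$.
>
> **(S.3)** $|v_i(g)-v_j(g)|\le\kappa v_j(g)$ for all $i\in A$.
>
> **(S.4)** $v_i(g)\le(10n^2s_{i\ell}/\sigma)\,v_j(g)$ for all $i\notin A$ and $\ell\in A$.

Property (S.4) says that an outsider who values a group's regular goods very highly also has a proportionally large margin.

**Lemma 3.6.** *If there is a funded allocation, then there is a separated allocation with the same large goods.*

*Proof.* Let $\mathbf Y$ be funded, and let $u_i^0=v_i(Y_i)$.

**Step 1: Thinning.** Agent $j$ *thins* a bundle by doing the following for each $i\ne j$. She moves its small goods to the pool in decreasing order of $v_i(g)/v_j(g)$, until the moved amount is worth $\lambda$ to her. The last good may be moved fractionally. She then does the same in increasing order. She stops early if no small goods remain. Thinning costs her at most $2n\lambda$.

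Assign the bundles so as to maximize the total value. If an agent holds a bundle that she has never thinned, let her thin it, and repeat. There are at most $n^2$ thinnings, each decreasing the maximum total value by at most $2n\lambda$.

From now on, $\mathbf Y$ and $q$ denote the resulting allocation and pool. Every bundle is worth at most $u_i^0+1/\nu$ to agent $i$. Hence the payments of Theorem 2.4 satisfy
$$0\le b_j\le\sum_i\bigl(u_i^0+1/\nu-v_i(Y_i)\bigr)\le n/\nu+2n^3\lambda<1/8.\tag{5}$$

**Step 2: Reserve prices.** For a function $f$ on $S$, write $\langle f\rangle_B=\sum_{g\in B}q(g)f(g)$, omitting $B$ when $B=S$.

For each non-exceptional $j$ and each $i\ne j$, order $S$ by decreasing $v_i/v_j$. Let $F_{ij}$ be the shortest prefix with $\langle v_j\rangle_{F_{ij}}\ge\eta$. It exists by (F.4), and $\langle v_j\rangle_{F_{ij}}\le2\eta$ by (F.1). Let $\rho_{ij}$ be the ratio $v_i/v_j$ of its last good.

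Initially, let the *reserve price* $p(g)$ be the maximum of $2v_j(g)$ over all pairs with $g\in F_{ij}$, or zero if there are none. Then $\langle p\rangle\le4n^2\eta$.

For every ordered pair of distinct agents, define
$$D_{ij}=\{g\in S:v_i(g)>(1+\kappa)v_j(g)\}.$$
Call $(i,j)$ *closed* if $p\ge v_i$ on $D_{ij}$, and *open* otherwise. While an open pair satisfies $\langle(v_i-p)^+\rangle_{D_{ij}}\le\eta$, replace $p$ by $\max\{p,v_i\}$ on $D_{ij}$. This closes the pair permanently and increases $\langle p\rangle$ by at most $\eta$. At termination,
$$\langle p\rangle\le5n^2\eta<\lambda,\qquad \langle(v_i-p)^+\rangle_{D_{ij}}>\eta\quad\text{for every open pair }(i,j).\tag{6}$$

**Step 3: Selling the pool.** We temporarily use *credits*, which every agent values at face value. Agent $j$ starts with $Y_j$ and $1/4+b_j$ credits. This is envy-free.

Let $J=\{g\in S:p(g)\ge\max_i v_i(g)\}$. The dust is the restriction of $q$ to $J$. Give it to an agent who values it most, and give every other agent that value in credits. This transaction is also envy-free.

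We distribute the other goods through *sales*. To sell an amount $x$ of good $g$ at a price $c<\max_i v_i(g)$, let the *takers* be the $h\ge1$ agents with $v_i(g)>c$. Each taker receives $x/h$ of the good. Every other agent receives $cx/h$ credits.

A sale is envy-free. We say that it *separates* two agents if exactly one is a taker. If it separates $i$ and $\ell$, it contributes at least
$$x\,|v_i(g)-c|/n\tag{7}$$
to the margin of $i$ towards $\ell$.

*Sample sales.* For each open pair $(i,j)$, use (6) to choose $\theta_{ij}\le1/(4n^2)$ with
$$\theta_{ij}\langle(v_i-p)^+\rangle_{D_{ij}}=\eta/(4n^2).$$
Consider $g\in D_{ij}$ with $v_i(g)>p(g)$. The interval
$$[\max\{p(g),v_j(g)\},\ v_i(g)]$$
has length at least $\kappa(v_i(g)-p(g))/2$. The agents' values for $g$ cut it into at most $n$ subintervals. Sell $\theta_{ij}q(g)$ of the good at the midpoint of a longest one. This sale separates $i$ and $j$, and its price is at distance at least $\kappa(v_i(g)-p(g))/(4n)$ from every agent's value.

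*Ordinary sales.* For non-exceptional $j$, the restriction of $\mu_j$ to $S\setminus J$ is worth at least $1-\langle p\rangle\ge1/2$ to her. Rescale it to a vector $\hat\mu_j$ with $v_j(\hat\mu_j)=1$.

Given $a\in[0,1/2]^N$, withhold $a_j\hat\mu_j\le\mu_j$ for each non-exceptional $j$. Sell everything else that remains of each $g\notin J$ at price $p(g)$. The withheld goods use at most $q/2$, and the samples use at most $q/4$. Thus at least $q(g)/4$ of every $g\notin J$ is sold at its reserve price.

*Redeeming the credits.* Let $f_j(a)$ be the total credits of agent $j$. The dust and the sales give her at most $\langle p\rangle+\eta/4$, where the second term bounds the excess of the sample prices over the reserve prices. By (5) and (6),
$$1/4\le f_j(a)\le1/4+1/8+\lambda+\eta/4\le1/2.$$
The map $f$ is affine and sends $[0,1/2]^N$ into itself. Fix a point $a=f(a)$, which exists by Brouwer's theorem.

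Replace the credits of each non-exceptional $j$ by the withheld goods $a_j\hat\mu_j$. She values them at $a_j$, and by (F.4) nobody values them more. No margin decreases.

If there is an exceptional agent, replace her credits by $H$. By (F.3), this increases her value by at least $1/2$. It decreases every other agent's value for her bundle by at least $1/4-1/\nu\ge1/5$.

We have obtained a full, envy-free mixed allocation $\mathbf Z$. Each margin is at least the sum of the corresponding contributions (7). Let $z_j$ consist of all small goods in $Z_j$ apart from the dust.

**Step 4: The groups.** Join $i$ and $\ell$ by an edge if $\min\{s_{i\ell},s_{\ell i}\}<\sigma$, and let the groups be the connected components. Property (S.1) is immediate. The exceptional agent, if any, is alone in her group. Property (S.2) follows from $a_j\ge1/4$.

*Every ordered pair within a group is closed.* Suppose that $(i,j)$ is open, and take a simple path from $i$ to $j$. Each sample sale for $(i,j)$ separates the endpoints of some edge of this path. By (7), the sale of $g$ contributes at least
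$$\theta_{ij}q(g)\,\kappa(v_i(g)-p(g))/(4n^2)$$
to both margins of that edge. These quantities sum to $\kappa\eta/(16n^4)$. Some edge therefore has both margins at least $\kappa\eta/(16n^5)\ge\sigma$, a contradiction.

We next record what thinning achieves.

> **(∗)** Let $i\ne j$, and let $B$ be a set of the form $\{g\in S:v_i(g)/v_j(g)>r\}$ or $\{g\in S:v_i(g)/v_j(g)<r\}$. If $p\ge v_j$ on $B$, then $z_j$ vanishes on $B$.

Indeed, every good that $j$ receives from a sale or from her purse has $v_j(g)>p(g)$, so it is outside $B$. If a good of $B$ remained in $Y_j$, then her thinning of that bundle moved goods of $B$ worth $\lambda$ to her into the pool. This would give $\langle p\rangle\ge\langle v_j\rangle_B\ge\lambda$, contrary to (6).

For (S.3), let $i\ne j$ be in the same group. Both $(i,j)$ and $(j,i)$ are closed, so $p\ge v_j$ on $D_{ij}$ and on $D_{ji}$. By (∗), $z_j$ vanishes on both sets. This gives (S.3).

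For (S.4), let $|A|\ge2$, $j,\ell\in A$ and $i\notin A$. All goods with $v_i/v_j>\rho_{ij}$ lie in $F_{ij}$, where $p\ge2v_j$. By (∗), we have $v_i\le\rho_{ij}v_j$ on the support of $z_j$. It remains to prove
$$\rho_{ij}\le10n^2s_{i\ell}/\sigma.$$
This follows from (S.1) if $\rho_{ij}\le10n^2$, so assume otherwise.

Every $g\in F_{ij}$ satisfies $v_\ell(g)\le p(g)$. If $v_\ell(g)\le(1+\kappa)v_j(g)$, this follows from $p(g)\ge2v_j(g)$. Otherwise, it follows because $(\ell,j)$ is closed. Thus the ordinary sale of every $g\in F_{ij}$ with $v_i(g)>p(g)$ separates $i$ and $\ell$. By (6) and (7),
$$s_{i\ell}\ge\frac{\langle(v_i-p)^+\rangle_{F_{ij}}}{4n}\ge\frac{\rho_{ij}\eta-5n^2\eta}{4n}\ge\frac{\rho_{ij}\eta}{8n}\ge\rho_{ij}\sigma.$$
This proves (S.4). ∎

#### 3.2.3 Rounding the allocation

**Lemma 3.7.** *If there is a separated allocation with large goods $L$, then there is a full integral allocation that is EF3X outside $L$.*

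*Proof.* Let $\mathbf Z$ be separated. The margins $s_{ij}$ always refer to $\mathbf Z$.

**Step 1: Integral bundles.** The small goods are divided among $n+1$ parts: the regular parts and the dust. Consider all fractional divisions that do not enlarge the support of any part and preserve every agent's value for every part. They form a nonempty polytope, defined by nonnegativity and $|S|+n(n+1)$ equations.

A vertex has at most $|S|+n(n+1)$ positive coordinates. It therefore splits at most $n(n+1)\le2n^2$ goods. Give each split good entirely to one of the parts sharing it. Every agent's value for every part and every bundle changes by at most $2n^2\delta$.

Call a good *regular* if it is now in a regular part. If that part belongs to $j$, define its *weight* to be $w(g)=v_j(g)\le\delta$.

An agent who is alone in her group keeps her bundle. We treat every other group $A$ separately.

**Step 2: Envy Cycle Elimination with a surcharge.** From the bundle of each $j\in A$, remove regular goods in increasing order of weight until their total weight lies in $[\tau,\tau+\delta]$. This is possible by (S.2). The removed goods form its *tail*, and the remaining goods form its *core* $C_j$. The tails have total weight at most $2n\tau$. By (S.1) and (S.3),
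$$v_i(C_j)\le v_i(C_i)+4n^2\delta+2\kappa\tau+2\delta\qquad(i,j\in A).\tag{8}$$

If a bundle of this group contains the dust, *mark* it. List all tail goods as $g_1,g_2,\dots$ in non-increasing order of weight. At step $t$, the *apparent value* of a bundle is its true value, plus the surcharge
$$\gamma_t=(1+\kappa)w(g_t)\le2\delta$$
if it is marked. The *load* of a bundle is the weight of the tail goods it has received.

Starting from the cores, do the following at each step $t$.

- While the envy graph on $A$ under apparent values has a cycle, give each agent on the cycle the bundle that she envies along it.
- Among the bundles that no member now envies under apparent values, give $g_t$ to one of least load.

After the last step, set the surcharge to zero. An agent's apparent utility can decrease only when the surcharge does. From step $t$ onwards, it therefore decreases by at most $\gamma_t$ in total.

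**Step 3: The loads stay close.** Put $E=4n\kappa\tau$. By (8), (S.3) and the choice of parameters, the apparent value to $i$ of a bundle with load $x$ is at most
$$v_i(C_i)+x+4n^2\delta+2\kappa\tau+4\delta+2n\kappa\tau\le v_i(C_i)+x+E.\tag{9}$$

Let $\tilde u_i$ be the apparent utility of $i$ and $x_i$ the load of her current bundle. Rotations increase $\sum_i\tilde u_i$. Adding a good $g$ increases this sum by at least $(1-\kappa)w(g)$. The total decrease of the surcharge is at most its initial value. Hence
$$\sum_{i\in A}\bigl(\tilde u_i-v_i(C_i)-x_i\bigr)\ge-2n\kappa\tau\ge-E.$$
Each term is at most $E$ by (9), so each is at least $-nE$. Using (9) again, if $i$ envies a bundle of load $x$, then $x_i\le x+(n+1)E$.

When the envy graph is acyclic, walk backwards from a bundle of minimum load to an unenvied bundle. Its load exceeds the minimum by at most $n^2E$. By induction over the steps, any two loads always differ by at most
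$$\Gamma=n^2E+\delta\le5n^3\kappa\tau.$$

Fix a bundle, and consider the first step at which a good from its original tail is allocated. Goods of total weight at least $\tau$ are allocated from that step onwards. If this bundle received none of them, each load could increase by at most $2\Gamma$ during that period. This is impossible, since
$$2n\Gamma\le10n^4\kappa\tau<\tau.$$
Consequently, every bundle receives a tail good, and *the last good it receives is no heavier than any of its regular goods*.

**Step 4: Comparisons within a group.** Let $\mathbf X$ be the final allocation. Fix distinct $i,j\in A$, and let $g_t$ be the last good added to the bundle $X_j$.

Suppose that $X_j$ is unmarked. It was unenvied just before receiving $g_t$, so
$$v_i(X_i)\ge v_i(X_j)-v_i(g_t)-\gamma_t\ge v_i(X_j)-2(1+\kappa)w(g_t).$$
Every good of $X_j\setminus L$ is regular. By Step 3 and (S.3), it is worth at least $(1-\kappa)w(g_t)$ to $i$. Since $3(1-\kappa)\ge2(1+\kappa)$, removing any three such goods eliminates her envy.

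Suppose instead that $X_j$ is marked. At step $t$, the surcharge was at least every member's value for $g_t$. Thus, just after that step, each member not holding the marked bundle valued her own at least as much as $X_j$. This remains true afterwards. A member who moves between unmarked bundles gains value. A member who gives up the marked bundle receives one worth more than its apparent value. Hence $i$ does not envy $X_j$.

**Step 5: Comparisons between groups.** Rounding, removing her tail and reducing the surcharge cost any agent at most
$$2n^2\delta+(1+\kappa)(\tau+\delta)+2\delta\le2\tau.$$
Thus $v_i(X_i)\ge v_i(Z_i)-2\tau$.

Consider the final bundle that originated from $Z_\ell$, where $\ell$ is not in the group of $i$. It received tail goods of weight at most $2n\tau$, and none if $\ell$ is alone in her group. By (S.4), its value to $i$ is at most
$$v_i(Z_\ell)+2n^2\delta+\frac{10n^2s_{i\ell}}{\sigma}\cdot2n\tau\le v_i(Z_\ell)+\tau+\frac{s_{i\ell}}{50}.$$
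Since $s_{i\ell}\ge\sigma$, we have $3\tau+s_{i\ell}/50\le s_{i\ell}$. Agent $i$ therefore does not envy this bundle. ∎

*Proof of Theorem 3.2.* In case (i) of Lemma 3.4, the allocation is EFX, and hence EF3X, outside a set of at most $2n^3K+n$ goods. In case (ii), Lemmas 3.6 and 3.7 give a full allocation that is EF3X outside a set of at most $2n^3K$ goods. Finally, $2n^3K+n\le\nu^{27}-3$. ∎

**Remark 3.8.** The proof is constructive. In particular, the fixed point in Lemma 3.6 is that of an affine map and can be found by linear programming. However, the construction begins with one call to the algorithm behind Theorem 2.2, whose known running time is pseudopolynomial.

## 4 Future Work

The main remaining question is whether an absolute constant $k$ suffices for additive valuations. Theorem 3.2 confines the possible violations of EF3X to removals that involve polynomially many exceptional goods. It would already be interesting to reduce their number to $O(n)$.

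Two further questions concern the first case of Lemma 3.4, in which one agent receives all the most valuable goods. Can EFkX for polynomial $k$ be achieved together with EF1, or in polynomial time? Finally, our payments and rounding rely on additivity. We do not know whether any bound on $k$ depending only on $n$ holds for submodular valuations.
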